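# Sharp Dependence of Random Greedy Fast Block Kaczmarz on the Stochastic Greedy Condition Number for Blocks of Full Column Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Greedy Fast Block Kaczmarz (RGFBK) method of Ding and Wang samples $\alpha$ of $m$ equations and updates with the $\beta$ sampled equations of largest residual. If its stochastic greedy condition number is at most $K$, their estimate gives $O(K^2)$ iterations per digit. We determine how far this can be improved when there are $n\ge2$ unknowns and every selectable Jacobian block has full column rank. Under the tangential cone condition, with residual weights and a fixed admissible relaxation parameter,
$$O\Big(K^2\min\Big\{1,\ \Big(\frac{\alpha}{m}\Big)^{2/3}+\Big(\frac{\beta\log K}{m}\Big)^2\Big\}\Big)$$
iterations per digit suffice in mean square. For all fixed ratios $\alpha/m$, $\beta/m$ and all $K$ above a constant multiple of $(m-\alpha+\beta)/\beta$, we construct large linear systems, depending on the target accuracy, that need this many. The best improvement factor is therefore of order $(m/\alpha)^{2/3}$ for moderate $K$, and is bounded once $K$ is exponential in $m/\beta$.

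**Keywords:** Nonlinear Kaczmarz method, Random and greedy selection, Worst-case complexity, Lower bounds.

## 1. Introduction

Let $F=(F_1,\dots,F_m)^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and suppose that the system
$$F(x)=0 \tag{1}$$
has a solution $x_*$. Kaczmarz methods approach $x_*$ using few equations at a time [SV09, WLBG22].

Block versions either apply the pseudoinverse of a block [NT14] or avoid it by taking one averaged step [Nec19, XY24]. The RGFBK method [DW25] is of the second kind. It draws a uniformly random set $J\subset[m]$ of size $\alpha$ and keeps the set $I\subset J$ of the $\beta$ indices with largest $|F_i(x_k)|$. We break ties by index. With residual weights, the update is
$$x_{k+1}=x_k-\gamma\,\frac{\|F_I(x_k)\|^2}{\|F_I'(x_k)^TF_I(x_k)\|^2}\,F_I'(x_k)^TF_I(x_k). \tag{2}$$
(The denominator is printed without its square in [DW25], but the proofs there use the square.) For $\beta=1$ the selection rule is that of the sampling Kaczmarz–Motzkin method [DHN17, HM21]. For general $\beta$ it also appears in ordered SGD [KL20].

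Ding and Wang call the largest condition number of a selectable block $F'_I(x_k)$ the *stochastic greedy condition number*. If it is at most $K$, their Theorem 2.1 asserts that the mean squared error contracts by a factor $1-c/K^2$. Their argument is valid, up to the value of $c$, when the selectable blocks have full column rank. It treats every block as if it were the worst one, so it gains nothing from the sampling.

Other analyses use further information about the matrix. Necoara's bounds [Nec19] involve the spectrum of the whole system and concern sampling that does not depend on the iterate. Xie and Yang [XY26] refine a worst-batch estimate for coordinate descent by using a mean over batches. The tight bounds of Yu and Diakonikolas [YD26] concern the classical Kaczmarz method. We know of no earlier improvement of the $K^2$ bound in terms of $K$ itself, and of no lower bound in these terms for general sampling fractions.

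In this paper we show that a bound on the worst block already forces a typical step to be much better, and we find the exact order of the gain. Put
$$a=\frac\alpha m,\qquad b=\frac\beta m,\qquad N=m-\alpha+\beta,\qquad \Phi=\min\{1,\ a^{2/3}+(b\log K)^2\}. \tag{3}$$
For $n\ge 2$ and blocks of full column rank, Theorem 2.1 replaces $K^2$ by $K^2\Phi$ under the tangential cone condition. Every such system has $K\ge N/(\pi\beta)$. For fixed $a,b$ and all $K\ge C_\gamma N/\beta$, Theorem 3.1 shows that the new rate is attained, up to constants, for any prescribed number of steps on a suitable large linear system.

Section 2 proves the improved estimate. Section 3 constructs the matching examples, and Section 4 contains conclusions.

*Notation:* Norms are Euclidean or spectral, $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. We write $B_i$ for a row of a matrix $B$, and $B_S$, $r_S$ for the rows or entries indexed by $S$. The relation $f\lesssim g$ means $f\le Cg$ with an absolute constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The constant $C_\gamma$ depends only on $\gamma$.

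## 2. Convergence of the RGFBK method

**Assumption 2.1.** We have $2\le n\le\beta\le\alpha\le m$, and the following hold whenever $0<\|x-x_*\|\le\|x_0-x_*\|$.

(i) For a fixed $\eta\in[0,1)$ and all $i$, $\ |F_i(x)-F_i'(x)(x-x_*)|\le\eta|F_i(x)|$.

(ii) Every block $F_I'(x)$ that can be selected at $x$ has rank $n$ and condition number at most $K$.

Condition (i) follows from the tangential cone condition used in [DW25]. The rank requirement in (ii) cannot be dropped. Take $m=n>\beta$ and $F(x)=Ax$, where $AA^T=(1+\epsilon^2)\mathrm{Id}-\mathbf 1\mathbf 1^T/n$. The eigenvalues of each $A_IA_I^T$ lie in $[1+\epsilon^2-\beta/n,\,1+\epsilon^2]$. Hence the condition number of [DW25], which uses nonzero singular values, is at most $\sqrt{n/(n-\beta)}$. There is also a unit vector $x$ with $\|Ax\|=\epsilon$, and one step from it reduces $\|x\|^2$ by at most $\epsilon^2n/(n-\beta)$. Letting $\epsilon\to0$ shows that the estimate of [DW25] fails for $\beta<n$.

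Fix a point $x$ as in Assumption 2.1 and set
$$B=F'(x),\qquad e=\frac{x-x_*}{\|x-x_*\|},\qquad r=\frac{F(x)}{\|x-x_*\|},\qquad Y=Be.$$
Relabel the equations in the order used for selection, so that $|r_1|\ge\dots\ge|r_m|$ and $I$ consists of the $\beta$ smallest elements of $J$. Condition (i) gives
$$|Y_i|\le2|r_i|,\qquad r_iY_i\ge(1-\eta)r_i^2. \tag{4}$$

The next proposition says that the first $N$ rows form a numerically erasure-robust frame in the sense of Fickus and Mixon [FM12]. They also use a pigeonhole argument to bound the condition number from below.

**Proposition 2.1.** *The selectable sets are exactly the $\beta$-element subsets of $[N]$. Moreover, $K\ge N/(\pi\beta)$.*

*Proof.* The $\beta$-th smallest element of $J$ is at most $N$. Conversely, a $\beta$-element set $S\subset[N]$ is selected from the sample $S\cup\{N+1,\dots,m\}$.

Project the first $N$ rows onto a plane and order the resulting lines cyclically, assigning any line to a zero projection. Some set $S$ of $\beta$ consecutive lines spans an angle at most $\theta=\pi(\beta-1)/N$. Let $u$ be its unit bisector, and let $y\perp u$ be a unit vector in the plane. Then $\|B_Sy\|\le\tan(\theta/2)\|B_Su\|$, so $K\ge\cot(\theta/2)$. Now use $K\ge1$ and $\tan t\le2t$ on $[0,1]$. ∎

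The following descent estimate is essentially Lemma 2.1 of [DW25].

**Lemma 2.1.** *Let $0<\gamma<2(1-\eta)$, and let $x^+$ be the result of one step from $x$. Put $Q(I)=\|r_I\|^4/\|B_I^Tr_I\|^2$. Then*
$$\|x^+-x_*\|^2\le\big(1-[2\gamma(1-\eta)-\gamma^2]\,Q(I)\big)\|x-x_*\|^2,\qquad Q(I)\ge\frac{\|r_I\|^2}{\|B_I\|^2}\ge\frac1{4K^2}.$$

*Proof.* By (4), $2\|r_I\|\ge\|B_Ie\|\ge\|B_I\|/K>0$ and $\langle B_I^Tr_I,e\rangle\ge(1-\eta)\|r_I\|^2>0$. Thus the step is defined and the bounds on $Q(I)$ hold. Expanding the square in (2) gives the first inequality. ∎

Our main tool shows that the rows nearly orthogonal to the error cannot be too numerous or too long.

**Lemma 2.2.** *Let $u\perp e$ be a unit vector and $X=Bu$. For $v\ge1$ put $\mathcal L_v=\{i\le N:K|Y_i|\le v|X_i|\}$. For every $S_0\subset[N]$ with $|S_0|=\beta$,*
$$|\mathcal L_v|\le3\beta v,\qquad \|X_{\mathcal L_v}\|^2\le8v\big(K^2\|Y_{S_0}\|^2+v^2\|X_{S_0}\|^2\big).$$

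*Proof.* Since $\|e-su\|\ge1$ for all real $s$, every $\beta$-element set $S\subset[N]$ satisfies
$$0<\|X_S\|^2\le K^2\|Y_S-sX_S\|^2. \tag{5}$$
Divide $[-v/K,v/K]$ into at most $3v$ intervals of length at most $1/K$. Group the indices of $\mathcal L_v$ by the interval containing $Y_i/X_i$, reading $0/0$ as $0$. In a group $G$ whose interval has midpoint $s$, we have $|Y_i-sX_i|\le|X_i|/(2K)$. Hence $|G|<\beta$ by (5).

Complete $G$ to a $\beta$-element set with indices from $S_0$. Then (5) gives
$$\|X_G\|^2\le\tfrac14\|X_G\|^2+2K^2\|Y_{S_0}\|^2+2v^2\|X_{S_0}\|^2 .$$
Rearrange and sum over the groups. ∎

In Lemmas 2.3–2.5 we assume $a\le1/100$ and put $v=a^{-1/3}/4\ge1$. Then $m\ge200$ and $N\ge0.99m$, and Proposition 2.1 gives
$$K\ge\frac1{4b}\ge25,\qquad K^2a^{2/3}\ge1. \tag{6}$$

**Lemma 2.3.** *If $n=2$, then $\mathbb E\,Q(I)\gtrsim1/(K^2a^{2/3})$.*

*Proof.* Let $u\perp e$ be a unit vector and $X=Bu$. Call a block $I$ *bad* if $\|X_I\|\ge(4K/v)\|r_I\|$. By (4), a bad block has $K^2\|Y_I\|^2\le v^2\|X_I\|^2/4$. Its rows in $\mathcal L_v$ therefore carry at least three quarters of $\|X_I\|^2$.

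Draw $\lfloor1/a\rfloor$ disjoint samples uniformly at random. Their blocks are disjoint, and each is distributed as $I$. Suppose $q\ge1$ of them are bad, and let $S_0$ be a bad one with least $\|X_{S_0}\|$. Lemma 2.2 gives
$$\tfrac34\,q\,\|X_{S_0}\|^2\le10v^3\|X_{S_0}\|^2 ,$$
so $q\le1/(4a)\le\lfloor1/a\rfloor/2$. Thus $I$ is bad with probability at most $1/2$.

If $I$ is not bad, then $\|B_I\|^2\le\|X_I\|^2+\|Y_I\|^2\le(256K^2a^{2/3}+4)\|r_I\|^2$. Lemma 2.1 and (6) complete the proof. ∎

For $n\ge3$ we condition on $\min J=j$, where $j\le m/8$. This prevents rarely sampled large residuals from dominating the moments. Write $\mathbb P_j$ and $\mathbb E_j$ for conditional probability and expectation, and put
$$U=\{j,\dots,N\},\qquad R=\mathbb E_j\|r_I\|^2>0.$$
The set $J'=J\setminus\{j\}$ is a uniform sample from $\{j+1,\dots,m\}$. Its inclusion probability is $a'=(\alpha-1)/(m-j)\in[a/2,2a]$. Let $p_i=\mathbb P_j(i\in I)$, so that $R=r_j^2+\sum_{i>j}p_ir_i^2$.

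The next computation adapts the pairwise-probability technique of [QR16] to greedy selection.

**Lemma 2.4.** $\ \mathbb E_jQ(I)\ge R\big/\big(2\max_{i\in U}\|B_i\|^2+4a\|B_U\|^2\big)$.

*Proof.* For $j<i<l$, the probability $\mathbb P_j(i,l\in I)=\mathbb P_j(i\in J',\,l\in I)$ does not depend on $i$. Call it $q_l$, and set $q_{j+1}=q_{j+2}$. Interchanging $l$ and $l+1$ in the sample shows that $q_{l+1}\le q_l$. Also $q_{N+1}=0$.

We claim that $q_l\le a'p_l$. Let $l\ge j+2$. In a sample containing $j+1$, replace $j+1$ by a uniformly chosen unsampled index larger than $j$. This produces a uniform sample not containing $j+1$, and it preserves the event $l\in I$. Hence $\mathbb P_j(l\in I\mid j+1\in J')\le p_l$, as required. The case $l=j+1$ follows from $p_{j+2}\le a'=p_{j+1}$.

Put $g=\sum_{i\in I\setminus\{j\}}r_iB_i^T$. Expanding the square gives
$$\begin{aligned}\mathbb E_j\|g\|^2&=\sum_{i=j+1}^N(p_i-q_i)r_i^2\|B_i\|^2+\sum_{l=j+1}^N(q_l-q_{l+1})\Big\|\sum_{i=j+1}^lr_iB_i\Big\|^2\\&\le\max_{i\in U}\|B_i\|^2\sum_{i>j}p_ir_i^2+\|B_U\|^2\sum_{i>j}q_ir_i^2 .\end{aligned}$$
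Since $B_I^Tr_I=r_jB_j^T+g$, we obtain
$$\mathbb E_j\|B_I^Tr_I\|^2\le R\big(2\max_{i\in U}\|B_i\|^2+4a\|B_U\|^2\big).$$
Finally, $R^2\le\mathbb E_jQ(I)\cdot\mathbb E_j\|B_I^Tr_I\|^2$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2.5.** *If $n\ge3$ and $b\log K\le1/15$, then*
$$a\|B_U\|^2\lesssim a^{2/3}K^2R,\qquad \max_{i\in U}\|B_i\|^2\lesssim\big(a^{2/3}+(b\log K)^2\big)K^2R.$$

*Proof.* **Step 1: residuals.** Let $M=\lceil(\beta-1)/(4a)\rceil\le m/4+1$. Split $U$ into $U_0=\{j,\dots,j+M\}$ and $V=U\setminus U_0$. Then $|V|\ge m/2$.

Given that an index $i\in U_0\setminus\{j\}$ lies in $J'$, the expected number of earlier elements of $J'$ is at most $(M-1)a'\le(\beta-1)/2$. Markov's inequality gives $p_i\ge a'/2\ge a/4$. Hence $\|r_{U_0}\|^2\le4R/a$. By monotonicity, $r_i^2\le4R/(aM)\le32R/\beta$ on $V$. With (4), we get
$$\|Y_{U_0}\|^2\le\frac{16R}a,\qquad Y_i^2\le\frac{128R}\beta\ \ (i\in V),\qquad Y_i^2\le4r_j^2\le4R\ \ (i\in U). \tag{7}$$

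**Step 2: the norm of $B_U$.** Let $u\perp e$ be a unit vector and $X=Bu$. Let $S_0$ consist of the $\beta$ indices of $V$ with smallest $|X_i|$, so that $\|X_{S_0}\|^2\le2b\|X_U\|^2$. Since $16v^3b\le1/4$, Lemma 2.2 gives
$$\|X_{\mathcal L_v}\|^2\le1024\,vK^2R+\tfrac14\|X_U\|^2 .$$
The rows of $U_0\setminus\mathcal L_v$ contribute at most $(K/v)^2\|Y_{U_0}\|^2\le1024\,vK^2R$ to $\|X_U\|^2$.

Each row of $V\setminus\mathcal L_v$ with $X_i\ne0$ lies in $\mathcal L_{2^{l+1}}\setminus\mathcal L_{2^l}$ for some $l\ge0$. By (7) and the counting bound in Lemma 2.2, these rows contribute at most
$$\sum_{l\ge0}6\beta\,2^l\cdot\frac{K^2}{4^l}\cdot\frac{128R}\beta=1536K^2R .$$
Therefore $\|X_U\|^2\lesssim vK^2R$ for every such $u$. Also $\|Y_U\|^2\le144R/b\lesssim KR$ by (6) and (7). The first claim follows because $\|B_U\|^2\le\|Y_U\|^2+\max_u\|B_Uu\|^2$.

**Step 3: a single row.** Fix $h\in U$. Choose a unit vector $u\perp e$ with $B_h^T=Y_he+X_hu$, where $X=Bu$. If $X_h^2\le a\|B_U\|^2$, the second claim follows for this row from (6), (7) and Step 2.

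Otherwise put $s=Y_h/X_h$. Then $s^2\|X_V\|^2\le4R/a$, so at most $m/4$ indices of $V$ have $s^2X_i^2>16R/\alpha$. Let $y_0=(e-su)/\|e-su\|$. By (7), at least $m/4$ indices $i\in V$ satisfy
$$|B_iy_0|\le\tau:=\sqrt{288R/\beta}.$$
Since $n\ge3$, there is a unit vector $z$ orthogonal to $e$ and $u$. The row $B_h$ vanishes on the plane spanned by $y_0$ and $z$. For the indices just found, write
$$(B_iy_0,\,B_iz)=\pm\rho_i(\sin\theta_i,\,\cos\theta_i),\qquad\rho_i\ge0,\quad|\theta_i|\le\pi/2,$$
with $\theta_i=0$ if $\rho_i=0$.

Fewer than $\beta$ of them have $|\theta_i|\le1/(4K)$. Indeed, a set $S$ of $\beta$ such indices would give $\|B_Sy_0\|\le\|B_Sz\|/(2K)$, contrary to Assumption 2.1(ii). At least $m/5$ indices remain. They fall into at most $\lceil\log_2(2\pi K)\rceil\le3\log K$ classes of the form $\vartheta<|\theta_i|\le2\vartheta$.

One class has $q\ge m/(15\log K)\ge\beta$ members, and in it $\rho_i\le\pi\tau/(2\vartheta)$. Sort this class by angle and form $\lfloor q/\beta\rfloor$ consecutive groups of size $\beta$. In one group the angles differ by at most $8\vartheta\beta/q\le120\,\vartheta\,b\log K$.

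Let $\theta$ be an angle in this group and $y=y_0\cos\theta-z\sin\theta$. Then $B_hy=0$, and $|B_iy|=\rho_i|\sin(\theta_i-\theta)|\lesssim\tau b\log K$ throughout the group. Let $S$ consist of $h$ and $\beta-1$ other indices from the group. Then
$$\|B_h\|^2\le\|B_S\|^2\le K^2\|B_Sy\|^2\lesssim K^2R\,(b\log K)^2 .\qquad∎$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $0<\gamma<2(1-\eta)$. With an absolute constant $c>0$, the iteration (2), stopped if it reaches $x_*$, satisfies*
$$\mathbb E\|x_{k+1}-x_*\|^2\le\Big(1-c\,\frac{2\gamma(1-\eta)-\gamma^2}{K^2\Phi}\Big)\,\mathbb E\|x_k-x_*\|^2 .$$
*If $n=2$, then $\Phi$ may be replaced by $a^{2/3}$.*

*Proof.* By Lemma 2.1 the error never increases, so Assumption 2.1 applies at every iterate other than $x_*$. It suffices to bound $\mathbb E\,Q(I)$ from below at each such point.

The bound $Q(I)\ge1/(4K^2)$ settles the case $a>1/100$. It also settles the case $n\ge3$, $b\log K>1/15$. Lemma 2.3 settles the remaining case with $n=2$.

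Otherwise, Lemmas 2.4 and 2.5 give $\mathbb E_jQ(I)\gtrsim1/(K^2\Phi)$ for every $j\le m/8$. Moreover, $\mathbb P(\min J\le m/8)\ge\lfloor m/8\rfloor/m\ge1/9$. Apply Lemma 2.1 and take total expectations. ∎

The gain $1/\Phi$ requires no row normalization and no assumption on the distribution of the rows. It does not imply that decreasing $\alpha$ speeds up the method on a given system, because $K$ also depends on $\alpha$.

## 3. Worst-case examples

We construct one family for each of the two terms in $\Phi$. Throughout, fix $\gamma\in(0,2)$, rational numbers $0<b\le a\le1$, a number of steps $k$, and
$$K\ge C_\gamma\,\frac{1-a+b}b=C_\gamma\frac N\beta,$$
with $C_\gamma$ sufficiently large. We let $m\to\infty$ through values for which $\alpha=am$ and $\beta=bm$ are integers.

Both families have $F(x)=Ax$ and $x_*=0$, so $\eta=0$. Write $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$ and $z=\|w\|/|s|$. With $g=A_I^TA_Ix/\beta$, the update (2) becomes
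$$x^+=x-tg,\qquad t=\gamma\langle x,g\rangle/\|g\|^2 . \tag{8}$$

We first find a value of $z$ that is preserved by a slow step. The mechanism is the classical zigzag of gradient methods [Aka59], adapted here to partial updates and greedy selection.

**Lemma 3.1.** *There is $\epsilon_\gamma\in(0,1/10]$ with the following property. Let $\nu\in(0,1]$, $\ell\ge1$ and $T>0$ satisfy $\epsilon:=\ell/\sqrt{\nu T}\le\epsilon_\gamma$. Let $\varphi_0\in[1,2]$, and let $\varphi,\psi$ be continuous on $(0,1)$ with*
$$|\varphi(z)-\varphi_0|\le\ell z,\qquad|\psi(z)|\le\ell/z+\ell^2 . \tag{9}$$
*Consider the step (8) with*
$$g=\big(\varphi(z)s,\ \psi(z)w+TDw\big), \tag{10}$$
*where $D$ is any orthogonal projector with $\|Dw\|^2=\nu\|w\|^2$. Then there is $z_*\in(0,1)$, independent of $D$ and of the dimension, such that $z=z_*$ implies*
$$z^+=z_*,\qquad\|x^+\|^2\ge(1-24/T)\|x\|^2 .$$

*Proof.* Put $z=u/\sqrt{\nu T}$ and $\lambda(u)=\gamma(1+\varphi_0/u^2)$. Restrict $u$ to the interval on which $1+\gamma/2\le\lambda(u)\le3$. This interval is bounded away from $0$ and $\infty$ in terms of $\gamma$, so $z<1$ for small $\epsilon$. All $O$-constants below depend only on $\gamma$.

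We have $\varphi=\varphi_0+O(\epsilon)$, $\psi=O(\epsilon\nu T)$ and $1/T\le\nu\epsilon^2$. Hence
$$\begin{aligned}\langle x,g\rangle/s^2&=\varphi+z^2(\psi+\nu T)=\varphi_0+u^2+O(\epsilon),\\ \|g\|^2/s^2&=\varphi^2+z^2(\psi^2+2\nu T\psi+\nu T^2)=Tu^2(1+O(\epsilon)).\end{aligned}$$
Thus $tT=\lambda+O(\epsilon)$. Next, $s^+/s=1-t\varphi=1+O(\nu\epsilon^2)$ and
$$\|w^+\|^2/\|w\|^2=1-2t(\psi+\nu T)+t^2(\psi^2+2\nu T\psi+\nu T^2).$$
Therefore
$$(z^+/z)^2=1+\nu\,[\lambda(\lambda-2)+O(\epsilon)].$$
This is a continuous function of $u$ alone. For small $\epsilon$ it exceeds $1$ at $\lambda=3$ and is below $1$ at $\lambda=1+\gamma/2$. The intermediate value theorem gives $z_*$. At this point $tT\le4$ and $0<\varphi\le3$, so $\|x^+\|^2/\|x\|^2=(1-t\varphi)^2\ge1-24/T$. ∎

In each example we choose $T$ and show that, with probability at least $1/2$,
$$\|x_j\|^2\ge(1-25/T)^j\|x_0\|^2\qquad\text{for all }j\le k. \tag{11}$$

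**Example 3.1.** *A planar system with $T\asymp K^2a^{2/3}$.*

Let $M=\min\{m,2N\}$, $H=\lfloor\sqrt m\rfloor$ and $h^2=T\beta/(aH)$, where $T\ge100$ is chosen below. The matrix has

- $H$ *heavy* rows $h(\zeta/\sqrt T,\,1)$, with $\zeta$ equally spaced in $[-1,1]$;
- $M-H$ *light* rows $(1,\xi)$, with $\xi$ equally spaced in $[-1,1]$;
- $m-M$ nonzero rows of very small norm.

No two of the first $M$ rows are parallel. The second smallest of their absolute residuals is therefore bounded below on the unit circle. If $M<m$, then $M-1\ge N$, so we can make the last rows small enough that they are never selectable.

*Condition number.* We use the fact that $q$ distinct points $\xi_i$ of a grid with spacing $\Delta$ satisfy
$$\sum_i(\xi_i-c)^2\ge\Delta^2(q^3-q)/12\qquad\text{for all real }c. \tag{12}$$
Let a selectable block $S$ contain $fH$ heavy rows, where $0\le f\le1$. For large $m$ it contains at least $\beta/2$ light rows, and $\|A_S\|^2\le2\beta(1+Tf/a)$. Let $y=(y_1,y_2)$ be a unit vector.

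Suppose $|y_2|>1/2$. Each heavy row contributes at least $h^2/16$ to $\|A_Sy\|^2$. By (12), the light rows together contribute $\gtrsim\beta^3/M^2$. Hence $\|A_S\|^2/\|A_Sy\|^2\lesssim N^2/\beta^2$.

Suppose $|y_2|\le1/2$. Each light row contributes at least $1/8$. If $fH\ge2$, then by (12) the heavy rows contribute $\gtrsim h^2(fH)^3/(TH^2)=\beta f^3/a$. Hence
$$\frac{\|A_S\|^2}{\|A_Sy\|^2}\lesssim1+\frac{Tf}{a+f^3}\le1+Ta^{-2/3}.$$
If $fH\le1$, the ratio is $\lesssim1+T/(aH)$, which is smaller still for large $m$.

Every selectable block therefore has squared condition number at most $C_1(Ta^{-2/3}+N^2/\beta^2)$, with $C_1$ absolute. Choose
$$T=K^2a^{2/3}/(2C_1).$$
For large $C_\gamma$, Assumption 2.1(ii) holds. Treating $a\le1/2$ and $a>1/2$ separately gives
$$Ka^{1/3}\ge C_\gamma/2, \tag{13}$$
so we also have $T\ge\epsilon_\gamma^{-2}\ge100$.

*Iterates.* Let the current point converge, as $m\to\infty$, to $(s,w)$ with $0<|w|<|s|$. By the law of large numbers for sampling without replacement, the sample contains a fraction $a+o(1)$ of the heavy rows and of the light rows. In both families the sampled parameters become equidistributed. These limits hold in probability.

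The block contains a light row, whose residual is at most $2|s|$ for large $m$. Every sampled heavy row with a larger residual is therefore selected. Since $h\to\infty$, this covers all but $o(H)$ of the sampled heavy rows.

The other $\beta-o(\beta)$ selected rows are the sampled light rows with largest $\sigma\xi$, where $\sigma=\operatorname{sign}(sw)$. Let $\mu_1,\mu_2$ be the first two moments of the uniform distribution on $[1-2\beta/(aM),\,1]\subset[-1,1]$. This interval does not depend on $m$. We obtain, in probability,
$$\frac1\beta A_I^TA_I\longrightarrow\begin{pmatrix}4/3&\sigma\mu_1\\ \sigma\mu_1&T+\mu_2\end{pmatrix}.$$
So $g$ converges to (10) with $D=1$, $\varphi(z)=4/3+\mu_1z$ and $\psi(z)=\mu_2+\mu_1/z$. Lemma 3.1 applies with $\nu=\ell=1$.

Start from $x_0=(1,z_*)$. By induction, $x_1,\dots,x_k$ converge in probability to the orbit given by that lemma. Hence (11) holds with probability tending to one.

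**Example 3.2.** *A system with many scales and $T\asymp K^2\min\{1,b\log K\}^2$.*

Here we assume $b\log K>a^{1/3}$. Let $n=d+1$ and $P=\lceil\frac14\log_2K\rceil$. The matrix has

- $d$ *heavy* rows $(0,\sqrt{T\beta}\,\mathbf e_l^T)$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$;
- $m-d$ *light* rows $(1,X_i^T)$.

The $X_i$ are independent copies of $X=LG$. Here $G$ is standard Gaussian in $\mathbb R^d$, and $L$ is independent of $G$ and uniform on $\{2,4,\dots,2^P\}$. Spreading the light rows over $P$ scales makes the pigeonhole argument of Lemma 2.5 sharp.

For each $d$, fix a realization of $X_1,X_2,\dots$ whose empirical measures converge to the law of $X$ weakly, in second moments, and uniformly on slabs. Almost every realization has these properties. For the last one we use the Vapnik–Chervonenkis theorem [VC71]: empirical frequencies converge almost surely, uniformly over all slabs of a fixed Euclidean space.

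*Condition number.* For every unit vector $(y_1,y')$ and every $\theta\le1/4$,
$$\mathbb P\big(|y_1+X^Ty'|\le\theta\big)\le C_2\theta/P, \tag{14}$$
with $C_2$ absolute. This is clear if $y'=0$. Otherwise, given $L=2^i$, the variable $X^Ty'$ is normal with standard deviation $\sigma_i=2^i\|y'\|$. If $|y_1|\ge1/2$, its density on the relevant interval is at most $\sigma_i^{-1}\exp(-1/(32\sigma_i^2))$. The sum of these bounds over any geometric progression of ratio $2$ is at most an absolute constant. If $|y_1|<1/2$, the density is at most $2^{1-i}$, which is also summable. This proves (14).

Put
$$\theta=\min\Big\{\frac14,\frac{bP}{4C_2}\Big\}\asymp\min\{1,b\log K\},\qquad T=\frac{K^2\theta^2}8,\qquad\ell^2=\frac{4^P}b\le\frac{4\sqrt K}b .$$
Our assumption gives $1/b\le(\log K)^{3/2}$. Since $a\ge b$ and $\theta\gtrsim b$,
$$\frac{\ell^2}{aT}\lesssim K^{-3/2}b^{-4}\le K^{-3/2}(\log K)^6 .$$
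Thus $\ell/\sqrt{aT}\le\epsilon_\gamma$ for large $C_\gamma$.

Let $m$ be large and $|S|=\beta$. By (14), for every unit vector $y$ at most $\beta/2$ light rows have $|A_iy|\le\theta$. Hence $\|A_Sy\|^2\ge(\beta/2-d)\theta^2\ge\beta\theta^2/4$.

The matrix of all light rows has squared norm at most $2\cdot4^Pm=2\ell^2\beta$, and the heavy rows are mutually orthogonal. Hence $\|A_S\|^2\le T\beta+2\ell^2\beta\le2T\beta$. Every block therefore has rank $n$ and condition number at most $K$.

*Iterates as $m\to\infty$.* Fix $d$, and let the current point converge to $(s,w)$ with $s\ne0$ and $w\ne0$. The variable $|s+X^Tw|$ has a continuous, strictly increasing distribution function on $[0,\infty)$. The selection threshold therefore converges in probability to the level that this variable exceeds with probability $b/a$. Let $E$ be the event that it exceeds this level.

The empirical second moments of the light rows are uniformly integrable. Hence their contribution to $g$ converges in probability to
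$$\mathbb E\big[(s+X^Tw)(1,X)\mid E\big].$$
Put $W=\operatorname{sign}(s)X^Tw/\|w\|$, whose law does not depend on $d$, $s$ or $w$. Given $L$ and $W$, the component of $X$ orthogonal to $w$ has mean zero. The last display thus equals $(\varphi(z)s,\psi(z)w)$, where
$$\varphi(z)=\mathbb E[1+zW\mid E],\qquad\psi(z)=z^{-1}\,\mathbb E[(1+zW)W\mid E].$$
These functions are continuous and independent of $d$. They satisfy (9) with $\varphi_0=1$, because $\mathbb E[W^2\mid E]\le4^Pa/b\le\ell^2$.

A sampled heavy row with $w_l\ne0$ has a residual of order $\sqrt m$, so it is selected with probability tending to one. If $w_l=0$, its contribution tends to zero in any case. Thus $g$ converges to (10), where $D$ is the diagonal matrix recording which heavy rows were sampled. In the limit, the diagonal entries of $D$ are independent Bernoulli variables of mean $a$, drawn afresh at each step.

The limiting Markov chain has finitely many paths of length $k$. Consider a path on which $s$ and $w$ stay nonzero. By induction, the RGFBK iterates converge to it in probability, conditionally on the same choices of $D$.

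*Iterates as $d\to\infty$.* Take $z_*$ from Lemma 3.1 with $\nu=a$, and start the chain from $s=1$, $w=z_*d^{-1/2}\mathbf 1$. We claim that at each of the first $k$ steps
$$z\to z_*\quad\text{and}\quad\|w\|_\infty/\|w\|\to0\qquad\text{in probability.}$$
This holds initially. Suppose it holds at some step. Given $w$, the ratio $\|Dw\|^2/\|w\|^2$ has mean $a$ and variance at most $\|w\|_\infty^2/\|w\|^2$. It therefore tends to $a$.

The quantities $t$, $z^+$, $\|w^+\|/\|w\|$ and $\|x^+\|/\|x\|$ are functions of $z$ and this ratio. These functions do not depend on $d$ and are continuous at $(z_*,a)$. Hence the quantities converge to their values in Lemma 3.1. Each coordinate of $w$ is multiplied by $1-t\psi$ or $1-t(\psi+T)$. These factors are bounded in probability, while $\|w^+\|/\|w\|$ has a positive limit. This proves the claim.

Choosing first $d$ and then $m$ sufficiently large gives (11) with probability at least $1/2$.

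**Theorem 3.1.** *There is an absolute constant $C$, and for each $\gamma\in(0,2)$ a constant $C_\gamma$, such that the following holds. Let $0<b\le a\le1$ be rational, let $K\ge C_\gamma(1-a+b)/b$, and let $k\ge1$. Then there are a linear system with $\alpha=am$ and $\beta=bm$ and a point $x_0\ne x_*$ that satisfy Assumption 2.1 with $\eta=0$, and for which, with probability at least $1/2$,*
$$\|x_j-x_*\|^2\ge\Big(1-\frac C{K^2\Phi}\Big)^j\|x_0-x_*\|^2\qquad\text{for all }j\le k.$$
*If $\Phi$ is replaced by $a^{2/3}$, the system can be taken to have $n=2$.*

*Proof.* Example 3.1 proves the last assertion. It also proves the first when $b\log K\le a^{1/3}$, since then $\Phi\le2a^{2/3}$. Otherwise $\Phi\le2\min\{1,b\log K\}^2$, and Example 3.2 applies. In both cases $T\gtrsim K^2\Phi$, and (11) gives the result. By (13), enlarging $C_\gamma$ ensures $C/(K^2a^{2/3})\le1/2$, so all the contraction factors lie in $[1/2,1)$. ∎

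Fix $\eta$ and $\gamma<2(1-\eta)$, and let $a,b,K$ be as in Theorem 3.1. Consider all systems with these ratios that satisfy Assumption 2.1. By Theorems 2.1 and 3.1, the worst-case number of iterations needed to reduce the mean squared error by a factor $\varepsilon\le1/4$ is
$$\Theta\big(K^2\,\Phi\,\log(1/\varepsilon)\big),$$
with constants depending only on $\gamma$ and $\eta$. This gives three regimes.

| Range of $K$ | Order of iterations per digit | Gain over $K^2$ |
|---|---|---|
| $\log K\le a^{1/3}/b$ | $K^2a^{2/3}$ | $(m/\alpha)^{2/3}$ |
| $a^{1/3}/b\le\log K\le1/b$ | $(Kb\log K)^2$ | $(m/(\beta\log K))^2$ |
| $\log K\ge1/b$ | $K^2$ | constant |

## 4. Concluding remarks

For blocks of full column rank, we have found the worst-case rate of RGFBK as a function of the sampling fractions and the stochastic greedy condition number, up to constants and for all $K\ge C_\gamma N/\beta$. The order $K^2$ of Ding and Wang is optimal exactly when $\alpha/m+(\beta/m)\log K$ is bounded away from zero. This includes their choice $\alpha=0.75m$. Their test problems, however, have $\beta<n$, where the condition number of the blocks alone gives no contraction factor.

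The upper bound holds for every size allowed by Assumption 2.1. The lower bounds use large overdetermined systems and specially chosen starting points, and their size depends on the number of steps. We have not determined the sharp rate for a fixed small block size or for a fixed dimension $n\ge3$.
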